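# Stochastic Crossover Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact inference in a graphical model takes time exponential in the treewidth, and polynomial expansions of the potential take time exponential in the parameter norm. We show that approximate inference only has to pay for the width of one random monomial of such an expansion. Take a Poisson number of copies of each factor, with mean four times its strength, and let $k$ be the median carving width of the result. We sample from the model and estimate its partition function to relative error $\varepsilon$ in time $2^{O(k)}(N/\varepsilon)^{O(1)}$, where $N$ is the input size. For bounded degrees and bounded potentials, this is the junction tree bound with the treewidth of the graph replaced by that of a percolated subgraph. The algorithm anneals a population of configurations that exchange blocks of variables. We also prove a converse at all temperatures: large $k$ forces slow Gibbs sampling of the ferromagnet with proportionally stronger couplings. Hence, on graphs of logarithmic weighted degree, polynomial relaxation of this one ferromagnet gives polynomial-time inference for every pairwise model with the given strengths.

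## 1. Introduction

Likelihoods, marginals and model comparisons in an undirected graphical model all reduce to its partition function. The junction tree algorithm computes it in time exponential in the treewidth (Lauritzen & Spiegelhalter, 1988). When potentials are unrestricted, there is strong evidence that no other property of the graph helps (Chandrasekaran et al., 2008). That evidence uses hard constraints to carry information along paths. It leaves open what a graph costs when its parameters are bounded.

Variational methods apply to any graph, but their guarantees concern an additive error in the log-partition function that grows with the model (Jain et al., 2019). Deterministic methods with small relative error are available when interactions are weak (Barvinok & Barvinok, 2021; Yin & Zhang, 2026).

Guarantees for sampling mostly come in two kinds. The first limits the dependence between variables, through subcritical percolation (van den Berg & Maes, 1994), the spectrum of the couplings (Koehler et al., 2022), or the disagreements between two samples (Galanis & Štefankovič, 2026). The second limits the width of the whole graph (Berger et al., 2005; Eppstein & Frishberg, 2021; Chen, 2023). For treewidth $w$, the latter bounds have the form $n^{O(w)}$. Already on a binary tree with coupling $\beta$, Gibbs sampling needs time $n^{\Omega(\beta)}$ (Berger et al., 2005).

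Our starting point is the quadrature of Piatkowski & Morik (2016). They expand the potential into monomials in the parameters and draw monomials at random. Their cost is exponential in the *degree* of the expansion, which grows with the parameter norm. We replace the degree by the *width* of a random monomial. A monomial of degree proportional to $n$ can have logarithmic width, even if the graph has nearly linear treewidth. The results are as follows.

- **An algorithm.** Stochastic Crossover Quadrature (SXQ) samples and estimates the partition function in time $2^{O(k)}(N/\varepsilon)^{O(1)}$, where $k$ is the sampled width of Definition 1 (Theorem 6). The implied constants are absolute. For bounded degrees and potentials, $k=O(w+\log n)$, where $w$ is the treewidth after deleting each factor with a constant probability (Corollary 7).
- **A principle for population methods.** An annealed population converges in polynomial time once its moves satisfy a variance inequality for sums of functions of single members (Theorem 5). No bound on a mixing time is needed.
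- **A converse.** On every weighted graph of logarithmic weighted degree, the Gibbs sampler of the ferromagnet with 48 times the given strengths has relaxation time at least $2^{k/6}/n^{O(1)}$ (Theorem 10). Inference for arbitrary potentials therefore takes time polynomial in the relaxation time of this one chain (Corollary 11).

Several ingredients are known. Auxiliary bond variables go back to the random-cluster coupling (Edwards & Sokal, 1988), and the shifted Poisson form that we use appears in Zhang & De Sa (2019). Cluster and crossover moves between replicas were introduced as simulation methods (Swendsen & Wang, 1986; Liang & Wong, 2000; Houdayer, 2001). The closest rigorous work is by Caputo & Sinclair (2024), who prove fast convergence of a crossover dynamics for Ising models at high temperature. General dynamics of this type are hard to simulate (Arora et al., 1994). Our population is a particle system in the sense of Kac (1956), and our variance inequality is a spectral gap for its linearized collision operator.

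## 2. Notation and background

We first fix the model and then define the width that governs the running time.

### 2.1. Graphical Models

Let $V$ be a set of $n\ge2$ variables with finite state spaces $\mathcal X_v$, and let $\mathcal X=\prod_v\mathcal X_v$. A model has real tables $\theta_v$ for its variables and $\theta_f$ for its factors. Each factor $f$ involves a set $V_f$ of at least two variables. The partition function is

$$Z(\theta)=\sum_{x\in\mathcal X}\exp\Big(\sum_v\theta_v(x_v)+\sum_f\theta_f(x_{V_f})\Big).$$

We write $N$ for the input size. Running times count arithmetic operations and elementary random draws.

The *strength* of $f$ is $b_f=\max\theta_f-\min\theta_f$. After removing known constants, we may assume that $\theta_f=b_fg_f$ with $b_f>0$ and $0\le g_f\le1$. Put

$$H=\sum_fb_fg_f,\qquad B=\max\Big\{1,\sum_fb_f\Big\},\qquad \Lambda=\max_v\sum_{f:\,v\in V_f}b_f .$$

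Let $\nu=\bigotimes_v\nu_v$ be the product distribution defined by the unary tables, and let $Z_0$ be its normalizer. For $t\in[0,1]$, let $\mu_t\propto\nu e^{tH}$, so that $\mu_1$ is the model. Differentiating the logarithm of the normalizer gives

$$\ln Z(\theta)=\ln Z_0+\int_0^1\mathbb E_{\mu_t}[H]\,dt. \tag{1}$$

*Table 1. Running times, up to factors polynomial in $N/\varepsilon$. Variables have at most $q$ states and lie in at most $\Delta$ factors. Strengths are at most $\beta$, with $\beta\ge1$. The graph $G_p$ keeps each factor with probability $p=1-e^{-4\beta}$, and treewidths are taken to be at least 1.*

| Method | Complexity | Quality |
|---|---|---|
| Junction tree | $q^{O(\mathrm{tw}(G))}$ | Exact |
| Quadrature (Piatkowski & Morik, 2016) | $N^{O(\lVert\theta\rVert_1+\ln(1/\varepsilon))}$ | Relative error $\varepsilon$ |
| Gibbs sampling, by the bound of Berger et al. (2005) | $n^{O(\Delta\beta\,\mathrm{tw}(G))}$ | Relative error $\varepsilon$, randomized |
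| SXQ (Theorem 6) | $2^{O(k(\theta))}$ | Relative error $\varepsilon$, randomized |
| SXQ (Corollary 7) | $2^{O(\Delta\beta\,\mathrm{tw}(G_p))}$ | Relative error $\varepsilon$, randomized |

### 2.2. Random Monomials

In the expansion $e^H=\sum_\omega\prod_f(b_fg_f)^{\omega_f}/\omega_f!$, a *monomial* is a vector $\omega$ of nonnegative integers. We view it as a hypergraph with $\omega_f$ *copies* of $V_f$, and write $|\omega|=\sum_f\omega_f$. Under the distribution $\Pi_\lambda$, the $\omega_f$ are independent Poisson variables with means $\lambda b_f$.

A copy *crosses* $U\subseteq V$ if it meets both $U$ and $V\setminus U$. Let $\mathrm{cut}_\omega(U)$ be the number of copies crossing $U$.

A *carving* is a rooted binary tree whose leaves are the variables. We identify each node with the set of variables below it. The width of a carving is the largest cut of a node. The *carving width* $\mathrm{wd}(\omega)$ is the least width of a carving (Seymour & Thomas, 1994). It is increasing in $\omega$.

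**Definition 1.** *The sampled width $k(\theta)$ is the least integer $k$ with $\Pi_4(\mathrm{wd}\le k)\ge1/2$.*

The sampled width depends only on the structure and the strengths. It does not increase when strengths decrease.

## 3. Algorithm

Suppose we turn one configuration into another, one variable at a time, in the order of a carving. At a typical moment several nodes are partly converted, and their cuts add up. Even for a balanced carving, this costs a factor $\log n$ in the exponent.

A population can treat each node separately. Three members meet, draw a monomial, and rearrange their values on the two children of one node. Only two cuts are involved. Since the law of the monomial depends on the three members, factors absent from it do not enter the acceptance probability.

Fix $k\ge k(\theta)$. Lemma 2 below provides a deterministic routine Carve. Given $\omega$, it either fails or returns a carving of width at most $3k$. It succeeds whenever $\mathrm{wd}(\omega)\le k$. For a triple $\mathbf x=(x^1,x^2,x^3)$ and $t\in(0,1]$, put

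$$r_f(\mathbf x)=tb_f\big(1+g_f(x^1)+g_f(x^2)+g_f(x^3)\big)\in[tb_f,\,4tb_f]. \tag{2}$$

**Algorithm 1: Collision kernel $K_t$**

*Input:* a triple $\mathbf x$. Perform one of the following.

1. With probability $1/2$, do nothing.
2. With probability $1/4$, choose $v$ uniformly and redraw $x^1_v$ from $\mu_t(\cdot\mid x^1_{V\setminus v})$.
3. With probability $1/4$, attempt a crossover:
   - Draw independent $\omega_f\sim\mathrm{Poisson}(r_f(\mathbf x))$. If Carve fails on $\omega$, do nothing.
   - Otherwise choose an internal node uniformly, with children $A_1,A_2$. Choose two uniform permutations $\pi,\sigma$ of $\{1,2,3\}$.
   - Let $y^i$ equal $x^{\pi(i)}$ on $A_1$, $x^{\sigma(i)}$ on $A_2$, and $x^i$ elsewhere.
   - Replace $\mathbf x$ by $\mathbf y$ with probability $\min\{1,\prod_f(r_f(\mathbf y)/r_f(\mathbf x))^{\omega_f}\}$.

### 3.1. Quadrature via Annealing

We start from the product distribution and raise $t$ slowly. Members are never weighted, copied or discarded.

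**Algorithm 2: Population sampler**

*Input:* a target $t\in(0,1]$, an accuracy $\eta\in(0,1)$, and a number $R\ge1$.

1. Set $M=\lceil(31BR/\eta)^2\rceil$ and $L=\lceil M^2B^2/\eta\rceil$.
2. Draw $x^1,\dots,x^M$ independently from $\nu$.
3. For $i=1,\dots,L$, repeat $M^3$ times: apply $K_{ti/L}$ to a uniformly chosen ordered triple of distinct members.
4. Return the population.

SXQ evaluates (1) at random nodes. It draws $\lceil4B^2/\varepsilon^2\rceil$ independent uniform values of $t$. For each, it runs Algorithm 2 with

$$\eta=\varepsilon/(2B),\qquad R=2^{12k+11}n^2,$$

and records $H(x^1)$. The estimate $\ln\hat Z$ is $\ln Z_0$ plus the average of these records.

## 4. Analysis

We begin with two consequences of $k\ge k(\theta)$.

**Lemma 2.** *Carve can be implemented in time $2^{O(k)}N^{O(1)}$. Moreover, $e^{2\Lambda}\le2^{k+1}$, and hence $B\le n(k+1)$.*

*Proof.* The routine fails at once if some variable lies in more than $k$ copies. If $\omega=0$, it returns any carving. Otherwise it forms the line graph, whose vertices are the copies, adjacent when they share a variable.

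Suppose $\omega$ has a carving of width at most $k$. Give each leaf the bag of copies containing it. Give an internal node $A$ with children $A_1,A_2$ the bag of copies crossing at least one of $A,A_1,A_2$. Such a copy crosses at least two of these sets, so every bag has size at most $3k/2$. Each copy appears exactly on the subtree spanned by its variables. This is therefore a tree decomposition of the line graph.

Given a graph and an integer $w$, the algorithm of Korhonen (2021) either finds a tree decomposition of width at most $2w+1$ or reports that the treewidth exceeds $w$. Its time is $2^{O(w)}$ times the number of vertices. With $w=\lfloor3k/2\rfloor-1$, it gives bags of size at most $3k$.

The copies containing a variable form a clique, so they lie in one bag. Attach the variable there as a leaf carrying that bag. Split nodes of high degree into nodes with equal bags, remove branches without variables, suppress nodes of degree two, and root the tree on an edge. A copy with variables on both sides of a tree edge belongs to the bags at that edge. The resulting carving thus has width at most $3k$.

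For the second claim, let $v$ attain $\Lambda$. Under $\Pi_4$, the number $D=\mathrm{cut}_\omega(\{v\})$ is Poisson with mean $4\Lambda$, and $D\le\mathrm{wd}(\omega)$. Therefore $e^{-2\Lambda}=\mathbb E\,2^{-D}\ge2^{-k-1}$. ∎

**Lemma 3.** *The kernel $K_t$ is reversible for $\mu_t^{\otimes3}$. From every triple, Carve succeeds with probability at least $1/2$. Every proposed crossover is accepted with probability at least $2^{-12k}$.*

*Proof.* The Poisson normalizers $e^{-r_f(\mathbf x)}$ cancel the Gibbs weights of the three members. The joint law of $\mathbf x\sim\mu_t^{\otimes3}$ and $\omega$ is therefore

$$Q(\mathbf x,\omega)\propto\nu^{\otimes3}(\mathbf x)\prod_f\frac{r_f(\mathbf x)^{\omega_f}}{\omega_f!}.$$

For fixed $\omega$, the proposal is symmetric and preserves $\nu^{\otimes3}(\mathbf x)$. So the crossover is a Metropolis step for $Q(\cdot,\omega)$. Summing detailed balance over $\omega$ proves its reversibility. The other two moves are also reversible.

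By (2), the law of $\omega$ given $\mathbf x$ is stochastically dominated by $\Pi_4$. This proves the second claim.

If $V_f$ crosses neither $A_1$ nor $A_2$, the three values of $g_f$ are only permuted, and $r_f$ is unchanged. At most $6k$ copies remain. Each contributes a ratio of at least $1/4$. ∎

For $F:\mathcal X^3\to\mathbb R$, define the Dirichlet form

$$\mathcal E_t(F)=\langle F,(I-K_t)F\rangle=\tfrac12\,\mathbb E\big[(F(\mathbf x')-F(\mathbf x))^2\big],$$

where $\mathbf x\sim\mu_t^{\otimes3}$ and $\mathbf x'\sim K_t(\mathbf x,\cdot)$. For $u:\mathcal X\to\mathbb R$, write $u^\oplus(\mathbf x)=u(x^1)+u(x^2)+u(x^3)$. The next lemma says that if collisions nearly conserve $u^\oplus$, then $u$ is nearly constant.

**Lemma 4.** *Variance inequality. With $R=2^{12k+11}n^2$, every $u$ satisfies*

$$\mathrm{Var}_{\mu_t}(u)\le R\,\mathcal E_t(u^\oplus). \tag{3}$$

*Proof.* Fix $\mathbf x$ and a monomial on which Carve succeeds. For $U\subseteq V$, let

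$$d(U)=u(x^2_U,x^1_{V\setminus U})-u(x^1).$$

Telescoping over the carving gives

$$u(x^2)-u(x^1)=\sum_vd(\{v\})+\sum_{A\text{ internal}}\big(d(A)-d(A_1)-d(A_2)\big). \tag{4}$$

Fix an internal node $A$. Let $[ijl]$ denote the value of $u$ at the configuration that equals $x^i$ on $A_1$, $x^j$ on $A_2$, and $x^l$ elsewhere. The term of $A$ in (4) is

$$\begin{aligned}
[111]+[221]-[211]-[121]={}&\big([111]+[232]+[323]\big)-\big([211]+[132]+[323]\big)\\
&+\big([221]+[132]+[313]\big)-\big([121]+[232]+[313]\big).
\end{aligned}$$

In each of the four groups, every position runs through $1,2,3$. So the groups are the values $u^\oplus(\mathbf y)$ of four distinct proposals $(\pi,\sigma)$ at $A$. Their signs sum to zero, so each may be replaced by

$$D_{A,\pi,\sigma}=u^\oplus(\mathbf y)-u^\oplus(\mathbf x).$$

Now (4) has at most $5n$ terms, and the Cauchy–Schwarz inequality gives

$$(u(x^2)-u(x^1))^2\le5n\Big(\sum_vd(\{v\})^2+\sum_{A,\pi,\sigma}D_{A,\pi,\sigma}^2\Big).$$

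Multiply by the indicator $\mathbf 1_{\rm ok}$ that Carve succeeds, and take expectations under $Q$. The left side does not involve $\omega$, so by Lemma 3 it contributes at least $\frac12\cdot2\,\mathrm{Var}(u)$. Thus

$$\mathrm{Var}(u)\le5n\Big(\sum_v\mathbb E\,d(\{v\})^2+\mathbb E\Big[\mathbf 1_{\rm ok}\sum_{A,\pi,\sigma}D_{A,\pi,\sigma}^2\Big]\Big). \tag{5}$$

A crossover is attempted with probability $1/4$, and it chooses among fewer than $36n$ proposals. By Lemma 3, the last expectation is at most $288n\,2^{12k}\,\mathcal E_t(u^\oplus)$.

Every conditional law of $x_v$ given the other variables lies between $e^{-\Lambda}\nu_v$ and $e^{\Lambda}\nu_v$. The marginal law is therefore at most $e^{2\Lambda}$ times any conditional law. Hence $\mathbb E\,d(\{v\})^2$ is at most $e^{2\Lambda}$ times the mean squared change of $u$ under a Gibbs update at $v$. It follows that

$$\sum_v\mathbb E\,d(\{v\})^2\le8n\,e^{2\Lambda}\mathcal E_t(u^\oplus)\le16n\,2^k\,\mathcal E_t(u^\oplus).$$

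Inserting both bounds into (5) gives the constant $1520\,n^22^{12k}\le R$. ∎

Inequality (3) concerns only a small family of test functions, so it does not directly bound the spectral gap of the population chain. The next theorem shows that it is nevertheless sufficient. The theorem does not use the graphical structure.

**Theorem 5.** *Population principle. Let $\nu$ be a distribution on a finite set, let $0\le H\le B$ with $B\ge1$, and let $\mu_s\propto\nu e^{sH}$. For each $s\in(0,1]$, let $K_s$ be a kernel on triples that is reversible for $\mu_s^{\otimes3}$, holds with probability at least $1/2$, and satisfies (3) with a constant $R\ge1$. Then the output of Algorithm 2 is within total variation distance $\eta$ of $\mu_t^{\otimes M}$.*

*Proof.* Fix a stage, and write $\mu$ and $K$ for its distribution and kernel. Let $P$ be one step of the population chain. Then $P$ is self-adjoint on $L^2(\mu^{\otimes M})$, its spectrum lies in $[0,1]$, and it preserves symmetric functions. Put

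$$\bar H=H-\mathbb E_\mu H,\qquad S=\sum_{i=1}^M\bar H(x^i),\qquad T=M^3.$$

We first show that

$$\|P^TS\|_2\le31BR/\sqrt M. \tag{6}$$

We may assume $P^TS\ne0$. Let $F_0=P^TS/\|P^TS\|_2$ and $F=P^TF_0$. Then $F$ is symmetric, $\|F\|_2\le1$, and $\|P^TS\|_2=\langle S,F\rangle$.

Let $\mathcal E$ be the Dirichlet form of $K$ acting on members $1,2,3$ of the population. Its square root is a seminorm bounded by $\|\cdot\|_2$. By the symmetry of $F$,

$$\mathcal E(F)=\langle F,(I-P)F\rangle\le\max_{0\le z\le1}z^{2T}(1-z)\le M^{-3}. \tag{7}$$

Take the orthogonal decomposition of Hoeffding (1948),

$$F=\sum_{I\subseteq\{1,\dots,M\}}\varphi_{|I|}(x^I),$$

where each $\varphi_j$ is symmetric and has mean zero in each argument. With $a_j=\|\varphi_j\|_2$, orthogonality gives $\sum_j\binom Mja_j^2\le1$. Since $M\ge8$, we have $\binom M4\ge\binom M3\ge M^3/16$. Hence

$$a_3,\,a_4\le4M^{-3/2}. \tag{8}$$

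Let $J=\emptyset$ or $J=\{4\}$, and put $j=|J|+1$. Consider

$$F_J=\sum_{I\subseteq\{1,2,3\}}\varphi_{|I|+|J|}(x^{I\cup J}).$$

This is the image of $F$ under an orthogonal projection that acts only on members $4,\dots,M$. The projection commutes with $K$, so $\mathcal E(F_J)\le\mathcal E(F)$. The terms of $F_J$ fall into three groups.

- The term with $I=\emptyset$ is unaffected by $K$.
- For fixed $x^J$, the terms with $|I|=1$ sum to $u^\oplus$, where $u=\varphi_j(\cdot,x^J)$ has mean zero. Averaging (3) over $x^J$ shows that their sum has Dirichlet form at least $a_j^2/R$.
- The remaining terms have total norm $(3a_{j+1}^2+a_{j+2}^2)^{1/2}$.

The triangle inequality and (7) now give

$$a_j\le\sqrt R\,\big(M^{-3/2}+2a_{j+1}+a_{j+2}\big),\qquad j=1,2.$$

With (8), this yields first $a_2\le13\sqrt R\,M^{-3/2}$ and then $a_1\le31R\,M^{-3/2}$. Since $\langle S,F\rangle=M\langle\bar H,\varphi_1\rangle\le MBa_1$, we obtain (6).

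Next, let $\mu'$ be the distribution of the preceding stage, and let $h=t/L$. Then $|hS|\le MB/L\le1$. We can therefore write $e^{-hS}=1-hS+\rho$ with $0\le\rho\le(MB/L)^2$. The density of $(\mu')^{\otimes M}$ with respect to $\mu^{\otimes M}$ is

$$\frac{e^{-hS}}{\mathbb E\,e^{-hS}}=1+\frac{-hS+\rho-\mathbb E\rho}{1+\mathbb E\rho}.$$

By reversibility, running the chain for $T$ steps applies $P^T$ to this density. So (6) gives

$$\big\|(\mu')^{\otimes M}P^T-\mu^{\otimes M}\big\|_1\le\frac{31BR}{L\sqrt M}+\frac{M^2B^2}{L^2}\le\frac{2\eta}L.$$

The initial population is exact, and Markov kernels do not increase $\ell_1$ distances. The errors of the $L$ stages therefore sum to at most $2\eta$ in $\ell_1$, which is $\eta$ in total variation. ∎

**Theorem 6.** *Approximation in single-exponential time. Given any model, an integer $k\ge k(\theta)$ and $\varepsilon\in(0,1)$, SXQ returns $\hat Z$ with*

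$$\mathbb P\big(|\ln\hat Z-\ln Z(\theta)|\le\varepsilon\big)\ge3/4.$$

*Algorithm 2, with $t=1$, $\eta=\varepsilon$ and the same $R$, returns a sample within total variation distance $\varepsilon$ of the model. Both run in time $2^{O(k)}(N/\varepsilon)^{O(1)}$, with absolute implied constants.*

*Proof.* Lemmas 3 and 4 verify the hypotheses of Theorem 5, which gives the sampling claim.

Each record of SXQ lies in $[0,B]$. Its mean differs from the integral in (1) by at most $B\eta=\varepsilon/2$. The average of the records has variance at most $\varepsilon^2/16$. By Chebyshev's inequality, it is within $\varepsilon/2$ of its mean with probability at least $3/4$.

The number of collisions is polynomial in $B$, $R$ and $1/\varepsilon$. Lemma 2 bounds both $B$ and the cost of a collision. ∎

A bound on $k(\theta)$ need not be known. Try $k=0,1,\dots$ on independent draws from $\Pi_4$, until Carve succeeds on two fifths of them. With high probability this stops by $k(\theta)$, at a value with $\Pi_4(\mathrm{wd}\le3k)\ge1/3$. The proofs above then apply to $3k$, with $1/3$ in place of $1/2$ and with $R$ doubled.

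**Corollary 7.** *Percolated treewidth. Suppose each variable lies in at most $\Delta$ factors and all strengths are at most $\beta$. Keep each factor independently with probability $p=1-e^{-4\beta}$, and let $G_p$ join the variables that share a kept factor. If $\mathbb P(\mathrm{tw}(G_p)\le w)\ge3/4$, then*

$$k(\theta)\le(1+6\beta)\Delta(w+1)+\log_2(8n).$$

*In particular, for fixed $\Delta$ and $\beta$, SXQ is a fully polynomial randomized approximation scheme whenever $w=O(\log n)$.*

*Proof.* By monotonicity, we may take $b_f=\beta$ for all $f$. The support of $\omega\sim\Pi_4$ then has the law of the kept factors. Condition on a support of treewidth at most $w$.

Attach each variable to a bag containing it, and form a carving as in Lemma 2. A kept factor that crosses a tree edge contains a variable of the bag at that edge. So at most $s=\Delta(w+1)$ kept factors cross any node.

Given the support, the multiplicities are independent and each is dominated by $1+\mathrm{Poisson}(4\beta)$. Each cut is therefore dominated by $s+\mathrm{Poisson}(4\beta s)$. For $a=6\beta s+\log_2(8n)$, it exceeds $s+a$ with probability at most $e^{4\beta s}2^{-a}\le1/(8n)$. There are fewer than $2n$ nodes. Thus $\mathrm{wd}(\omega)\le s+a$ with probability at least $9/16$. ∎

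We turn to the converse, which needs two tools. The first is a concentration inequality between two densities, in the spirit of Talagrand (1995).

**Lemma 8.** *Let $\mathsf P$ be a product distribution on monomials, and let $\mathsf P'(\omega)\propto2^{|\omega|}\mathsf P(\omega)$ be normalizable. Let $\Phi$ be an increasing function that grows by at most one when a copy is added. Then, for all $a$ and all $d\ge0$,*

$$\mathsf P(\Phi\ge a)\,\mathsf P'(\Phi\le a-d)\le2^{-d}.$$

*Proof.* Suppose $\Phi(\omega)\ge a$ and $\Phi(\omega')\le a-d$. Then $|\omega\vee\omega'|-|\omega'|\ge d$. Since $\mathsf P$ is a product distribution,

$$\mathsf P(\omega)\,\mathsf P'(\omega')\le2^{-d}\,\mathsf P(\omega\wedge\omega')\,\mathsf P'(\omega\vee\omega').$$

The four functions theorem (Ahlswede & Daykin, 1978) states that, for nonnegative functions on a finite distributive lattice, the inequalities $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ imply $\sum f_1\sum f_2\le\sum f_3\sum f_4$. Apply it on finite boxes and let the boxes grow. ∎

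The lemma applies to $\Pi_\lambda$ and $\Pi_{2\lambda}$. It also applies to the thinnings of a fixed monomial that keep each copy with probability $1/3$ and $1/2$, respectively.

The second tool describes obstructions to small width. A *tangle of order* $i\ge1$ in $\omega$ is a family of sets with cut less than $i$, called *small*, with three properties:

- Whenever $\mathrm{cut}_\omega(U)<i$, one of $U$ and $V\setminus U$ is small.
- No three small sets, not necessarily distinct, cover $V$.
- No set of the form $V\setminus\{v\}$ is small.

The following facts hold for every integer-valued symmetric submodular function that vanishes on $\emptyset$, and hence for $\mathrm{cut}_\omega$ (Robertson & Seymour, 1991; Geelen et al., 2009).

**Lemma 9.** *A tangle of order $i$ exists if and only if $\mathrm{wd}(\omega)\ge i$. There are at most $n$ tangles of each order.*

**Theorem 10.** *Lower bound for Gibbs sampling. Consider any graph with edge strengths $b_e>0$, and let $k$ be its sampled width. For $c\ge48$, let $\tau$ be the inverse spectral gap of the random-scan Gibbs sampler for*

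$$\mu(x)\propto\exp\Big(c\sum_{e=uv}b_e\,\mathbf 1[x_u=x_v]\Big),\qquad x\in\{-1,+1\}^V.$$

*Then $k\le6\log_2\tau+13\log_2n+864\Lambda+72$.*

*Proof.* The plan is to fix a tangle that nearly all random monomials share, and to show that its spin is hard to change. Let $d=\lceil\log_2(16n)\rceil$ and $j=\lfloor(k-d)/6\rfloor$, so that

$$k\le6j+\log_2n+10. \tag{9}$$

If $j<1$ or $j<144\Lambda$, the claim follows from (9) and $\tau\ge1$. Assume otherwise, and put $\delta=12n^22^{-j}$.

*Step 1: aligned tangles.* Let $\mathcal S$ be a tangle of order $i$ in $\zeta$. Obtain $\zeta'$ by deleting at most $r<i$ copies and adding any number. Since $\mathrm{cut}_\zeta\le\mathrm{cut}_{\zeta'}+r$, the members of $\mathcal S$ with $\mathrm{cut}_{\zeta'}<i-r$ form a tangle of order $i-r$ in $\zeta'$. We call it a *restriction* of $\mathcal S$.

Now let $\mathcal T$ be a tangle of order $m$ in a monomial $\gamma$. A tangle of order $i\le m$ in $\zeta$ is *aligned* with $\mathcal T$ if the two agree on every set whose cuts in both $\zeta$ and $\gamma$ are less than $i$. Let $\Phi_{\mathcal T}(\zeta)$ be the largest order of an aligned tangle, or $0$ if there is none. Restriction preserves alignment, so $\Phi_{\mathcal T}$ satisfies the hypotheses of Lemma 8.

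*Step 2: independent monomials share a tangle.* Draw $\gamma\sim\Pi_{12}$. Its $1/3$-thinning has law $\Pi_4$, and so has a tangle of order $k$ with probability at least $1/2$. With probability at least $1/3$ over $\gamma$, the conditional probability of this event is at least $1/4$. Fix such a $\gamma$.

A tangle of order $k$ in the thinning restricts to one in $\gamma$ and is aligned with it. By Lemma 9, some tangle $\mathcal T_0$ of $\gamma$ therefore has $\Phi_{\mathcal T_0}=k$ on the thinning with probability at least $1/(4n)$. By Lemma 8, a $1/2$-thinning has $\Phi_{\mathcal T_0}\le k-d$ with probability at most $4n2^{-d}\le1/4$.

Split the copies of $\gamma$ by fair coins into $\omega$ and $\zeta$. With probability at least $1/2$, both parts have tangles of order $6j$ aligned with $\mathcal T_0$. These two tangles agree on every set whose cuts in $\omega$ and $\zeta$ are less than $3j$.

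Without the conditioning on $\gamma$, the two parts are independent with law $\Pi_6$. Hence, with probability at least $1/6$, the part $\omega$ has a tangle $\mathcal T$ of order $3j$ with $\Phi_{\mathcal T}(\zeta)=3j$. Apply Lemma 9 again. With probability at least $1/12$ over $\omega$, a single such $\mathcal T$ satisfies $\Pi_6(\Phi_{\mathcal T}=3j)\ge1/(12n)$. For this $\mathcal T$, Lemma 8 gives

$$\Pi_{12}(\Phi_{\mathcal T}\le2j)\le12n2^{-j}\le\delta. \tag{10}$$

*Step 3: well-connected components have equal spins.* Draw $x\sim\mu$. Given $x$, draw new independent Poisson monomials $\zeta$ and $\xi$. Their means are $24b_e$ and $(c-24)b_e$ on monochromatic edges, and zero on the other edges. Summing over $x$ shows that the law of $(\zeta,\xi)$ is proportional to

$$\Pi_{24}(\zeta)\,\Pi_{c-24}(\xi)\,2^{\mathrm{comp}(\zeta+\xi)},$$

where $\mathrm{comp}$ counts connected components.

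Adding a copy lowers $\mathrm{comp}$ by at most one. So the law of $\zeta$ has an increasing density with respect to $\Pi_{12}$, and so does the law of $\xi$ given $\zeta$. By Harris' inequality, both dominate $\Pi_{12}$.

Condition on $\zeta$, and take distinct components $C,C'$ of it. Let $\Psi(\xi)$ be the least value of $\mathrm{cut}_\xi(U)$ over the unions $U$ of components of $\zeta$ that contain $C$ and avoid $C'$. If $C$ and $C'$ have opposite spins, then $\Psi(\xi)=0$. For an independent $\omega\sim\Pi_6$, Lemma 8 therefore gives

$$\mathbb P\big(x_C\ne x_{C'},\ \Psi(\omega)\ge j\mid\zeta\big)\le\Pi_{12}(\Psi=0)\,\Pi_6(\Psi\ge j)\le2^{-j}.$$

Call it a *conflict* if this event occurs for some pair of components. A conflict has probability at most $\delta/24$. By Markov's inequality, its probability given $\omega$ exceeds $\delta$ only on a set of $\omega$ of measure at most $1/24$. We can thus fix $\omega$ and $\mathcal T$ so that (10) holds and a conflict has probability at most $\delta$.

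*Step 4: the spin of the tangle.* Let $V_\pm(x)$ be the sets of variables with spin $\pm1$. Both have cut zero in $\zeta$. Let $E_+$ be the event that $\zeta$ has a tangle of order $j$, aligned with $\mathcal T$, in which $V_-(x)$ is small. Define $E_-$ symmetrically. Define $E_\pm^*$ in the same way with order $2j$. Let $p_\pm(x)$ and $p^*_\pm(x)$ be the probabilities of these events given $x$. Restriction shows that $p_\pm\ge p_\pm^*$.

By (10) and the domination in Step 3,

$$\mathbb P(\text{neither }E_+^*\text{ nor }E_-^*)\le\delta. \tag{11}$$

Suppose both $E_+$ and $E_-$ hold, with tangles $\mathcal S_+$ and $\mathcal S_-$. In any tangle, the small sets of cut zero are closed under unions, and $V$ is not small. So $\zeta$ has a component $C_+\subseteq V_+(x)$ that is not small in $\mathcal S_+$. Likewise it has a component $C_-\subseteq V_-(x)$ that is not small in $\mathcal S_-$.

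The two tangles disagree on every union of components that contains $C_+$ and avoids $C_-$. Both are aligned with $\mathcal T$, so each such union has cut at least $j$ in $\omega$. This is a conflict. Given $x$, the events $E_\pm$ are increasing in $\zeta$, and Harris' inequality yields

$$\mathbb E_\mu[p_+p_-]\le\mathbb P(E_+\cap E_-)\le\delta. \tag{12}$$

Next, let $x'$ differ from $x$ only at $v$. Couple their monomials $\zeta'$ and $\zeta$ to agree on all edges not containing $v$. Suppose $E_+^*$ holds for $(x,\zeta)$, and $v$ lies in at most $j$ copies of $\zeta$.

Delete those copies and restrict the tangle to order $j$. Then $V_-(x)$ and $\{v\}$ are small. The set $V_-(x')$ has cut zero and lies in their union, so it is small too. Adding the copies of $\zeta'$ at $v$ shows that $E_+$ holds for $(x',\zeta')$. By Markov's inequality,

$$p_+(x')\ge p_+^*(x)-24\Lambda/j\ge p_+^*(x)-1/6. \tag{13}$$

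*Step 5: the bottleneck.* Let $W=\{x:p_+^*(x)\ge1/3\}$. By symmetry, $-W=\{x:p_-^*(x)\ge1/3\}$. Let $W'$ be the set of configurations at Hamming distance at most one from $W$.

By (11), the complement of $W\cup-W$ has measure at most $3\delta$. By (13), we have $p_+p_-\ge1/18$ on $W'\cap-W$. So (12) bounds the measure of this set by $18\delta$. Consequently,

$$\mu(W'\setminus W)\le21\delta,\qquad 1-3\delta\le2\mu(W)\le1+18\delta.$$

If $\delta\le1/100$, the indicator of $W$ has variance at least $0.24$ and Dirichlet form at most $21\delta$. Hence $\tau\ge1/(100\delta)$. For larger $\delta$, the same bound follows from $\tau\ge1$. Thus $j\le\log_2(1200\,n^2\tau)$, and (9) completes the proof. ∎

Theorems 6 and 10 are both linear in $k$ in the exponent, so they combine with only a polynomial loss.

**Corollary 11.** *Comparison with the ferromagnet. Fix a graph with strengths $b_e$, and let $\Lambda$ and $\tau$ be as in Theorem 10. Take any pairwise model on this graph with strengths at most $b_e$, with arbitrary state spaces and unary tables. It can be sampled to accuracy $\varepsilon$, and its partition function can be estimated to relative error $\varepsilon$, in time $(\tau\,e^{\Lambda}N/\varepsilon)^{O(1)}$.*

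*Proof.* By monotonicity and Theorem 10, $k(\theta)=O(\log\tau+\log n+\Lambda)$. Apply Theorem 6. ∎

## 5. Examples

We report no experiments. The following cases show how the sampled width behaves.

**Small norm.** We have $\mathrm{wd}(\omega)\le|\omega|$ and $\sum_fb_f\le\|\theta\|_1$. Markov's inequality gives $k(\theta)\le8\|\theta\|_1$ for every structure. This recovers, in randomized form, the bounded-norm regime of Piatkowski & Morik (2016).

**Weak interactions.** Consider a pairwise model with $\Lambda\le1/5$. The exploration of a component of $\omega$ is dominated by a branching process with Poisson offspring of mean $4/5$. With high probability every component has $O(\log n)$ copies, so $k(\theta)=O(\log n)$. Both the norm and the treewidth may be proportional to $n$.

**Strong interactions.** On a binary tree with strength $\beta\ge1$, Corollary 7 gives time $2^{O(\beta)}(N/\varepsilon)^{O(1)}$. The exponent of $n$ does not depend on $\beta$. Gibbs sampling needs time $n^{\Omega(\beta)}$, so it cannot meet the bound of Theorem 6.

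**Large treewidth at every temperature.** Take a cubic expander on $m$ vertices. Replace each vertex by any connected graph of bounded degree and treewidth $O(\log n)$. Replace each edge by a path of length $\ell$, where $\ell\to\infty$ arbitrarily slowly. The resulting graph has treewidth $\Omega(m)$, which can be as large as $n^{1-o(1)}$.

For fixed $\beta$, a path survives in $G_p$ with probability $p^\ell\to0$. With high probability, each component therefore contains only $O(\log n)$ complete paths. Deleting their endpoints leaves treewidth $O(\log n)$. By Corollary 7, SXQ runs in polynomial time on these graphs for every fixed bound on the strengths.

**Conclusion.** The cost of approximate inference is at most single-exponential in the width of a random monomial. Up to constant factors in the strengths and the exponent, and a factor polynomial in $ne^{\Lambda}$, the same quantity bounds the relaxation time of the ferromagnet from below. Three limitations remain. The width counts copies of factors, so hard constraints and variables of large weighted degree are expensive. The polynomial in Theorem 6 has a large degree, which we have not optimized. Finally, Theorem 10 concerns the Gibbs sampler and is not a computational hardness result.

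## References

Ahlswede, R. and Daykin, D. E. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

Arora, S., Rabani, Y., and Vazirani, U. Simulating quadratic dynamical systems is PSPACE-complete. In *STOC*, 1994.

Barvinok, A. and Barvinok, N. More on zeros and approximation of the Ising partition function. arXiv:2005.11232, 2021.

Berger, N., Kenyon, C., Mossel, E., and Peres, Y. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131, 2005.

Caputo, P. and Sinclair, A. Nonlinear dynamics for the Ising model. In *STOC*, 2024.

Chandrasekaran, V., Srebro, N., and Harsha, P. Complexity of inference in graphical models. In *UAI*, 2008.

Chen, Z. Combinatorial approach for factorization of variance and entropy in spin systems. arXiv:2307.08212, 2023.

Edwards, R. G. and Sokal, A. D. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Physical Review D*, 38, 1988.

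Eppstein, D. and Frishberg, D. Rapid mixing for the hardcore Glauber dynamics and other Markov chains in bounded-treewidth graphs. arXiv:2111.03898, 2021.

Galanis, A. and Štefankovič, D. Low-temperature sampling via equilibrium disagreements. arXiv:2611.08416, 2026.

Geelen, J., Gerards, B., and Whittle, G. Tangles, tree-decompositions and grids in matroids. *Journal of Combinatorial Theory B*, 99, 2009.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19, 1948.

Houdayer, J. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *European Physical Journal B*, 22, 2001.

Jain, V., Koehler, F., and Risteski, A. Mean-field approximation, convex hierarchies, and the optimality of correlation rounding: a unified perspective. In *STOC*, 2019.

Kac, M. Foundations of kinetic theory. In *Third Berkeley Symposium on Mathematical Statistics and Probability*, 1956.

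Koehler, F., Lee, H., and Risteski, A. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

Korhonen, T. A single-exponential time 2-approximation algorithm for treewidth. In *FOCS*, 2021.

Lauritzen, S. L. and Spiegelhalter, D. J. Local computations with probabilities on graphical structures and their application to expert systems. *Journal of the Royal Statistical Society B*, 50, 1988.

Liang, F. and Wong, W. H. Evolutionary Monte Carlo: applications to $C_p$ model sampling and change point problem. *Statistica Sinica*, 10, 2000.

Piatkowski, N. and Morik, K. Stochastic discrete Clenshaw-Curtis quadrature. In *ICML*, 2016.

Robertson, N. and Seymour, P. D. Graph minors X. Obstructions to tree-decomposition. *Journal of Combinatorial Theory B*, 52, 1991.

Seymour, P. D. and Thomas, R. Call routing and the ratcatcher. *Combinatorica*, 14, 1994.

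Swendsen, R. H. and Wang, J.-S. Replica Monte Carlo simulation of spin-glasses. *Physical Review Letters*, 57, 1986.

Talagrand, M. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS*, 81, 1995.

van den Berg, J. and Maes, C. Disagreement percolation in the study of Markov fields. *Annals of Probability*, 22, 1994.

Yin, Y. and Zhang, X. Deterministic approximate counting beyond bounded degree. arXiv:2611.41741, 2026.

Zhang, R. and De Sa, C. Poisson-minibatching for Gibbs sampling with convergence rate guarantees. In *NeurIPS*, 2019.
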